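\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Compressive Embedding on Graphs using Two Tangent Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy of a filtered graph signal can be measured from a few random vertices. The embedding theorem of Paratte, Perraudin and Vandergheynst says how many are enough, and its proof rests on the matrix Bernstein inequality. In this work, we prove the theorem with its exact constants from the spectral theorem, one-variable calculus and Markov's inequality. Each sample contributes an orthogonal projection. The trace exponential is concave in $e^t$ along a projection and convex in $t$ along its mean, and it suffices to compare the two tangent lines. We assume no concentration or trace inequality for matrices, and no matrix variance has to be computed.
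\end{abstract}

\section{Introduction}

Large datasets are often processed by working on a small sample and propagating the result over a similarity graph. Paratte, Perraudin and Vandergheynst \cite{ppv} use this principle to accelerate visualization algorithms. Their main result \cite[Theorem 1]{ppv} states that sampling vertices according to the energy of a localized filter nearly preserves the energy of all filtered signals at once. It extends a result for bandlimited signals \cite{puy} and belongs to the theory of row sampling of matrices \cite{rv}.

Several methods lead to results of this kind. The proof in \cite{ppv} bounds the extreme eigenvalues and the variance of certain random matrices and then applies the matrix Bernstein inequality \cite[Theorem 6.1]{tropp}. That inequality is derived from Lieb's concavity theorem \cite{lieb} and the operator monotonicity of the logarithm, as it still is in the recent accounts \cite{survey,mtr}. Since the samples are identically distributed, the same constants also come from the method of Ahlswede and Winter \cite{aw}, in the form given by Recht \cite{recht}. This is the simplest earlier route to the full theorem that we know. It needs the Golden--Thompson inequality, usually proved by an induction on traces of dyadic powers followed by the Lie--Trotter limit \cite[Section 5]{oliveira}. Oliveira's bound for rank-one sums \cite[Lemma 1]{oliveira} also uses Golden--Thompson and has larger constants. The method of exchangeable pairs avoids both trace theorems, but the Bernstein inequality of \cite{mackey} has larger constants too.

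These arguments therefore either import a substantial trace theorem or lose in the constants. In this work, we avoid both by leaving the random matrices uncentered. They are then projections, and the identity $Q^2=Q$ shows that $f(t)=\tr e^{H+tQ}$ satisfies $f''\le f'$. Together with convexity, this scalar inequality is enough.

\paragraph{Contributions}
This paper provides:
\begin{itemize}
\item a complete proof of \cite[Theorem 1]{ppv}, for all $\delta>0$ and with unchanged constants, made of two short lemmas and Markov's inequality;
\item three by-products, none of them needed for that proof: the nodewise bound \cite[Theorem 2]{ppv}, a version of the embedding theorem free of the rank, and a calculus proof of the matrix Bernstein inequality for summands of bounded norm.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:sampling} states the theorems, explains the argument and credits its ingredients. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} contains all the proofs.

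\section{Background}\label{sec:background}

\paragraph{Graphs and spectra}
Let $\mathcal G$ be an undirected weighted graph on $N$ vertices. Its Laplacian $L$, combinatorial or normalized, is real and symmetric. We write $L=U\Lambda U^*$ with $U$ real orthogonal and $\Lambda=\diag(\bl)$, where $\bl$ is the vector of eigenvalues.

\paragraph{Filters}
A kernel $g:\Rbb_+\to\Rbb$ acts on signals through $g(L)=Ug(\Lambda)U^*$. Its rank $k=\norm{g(\bl)}_0$ counts the nonzero entries of $g(\bl)$, and we assume $k\ge1$. Keeping only the corresponding eigenvectors and eigenvalues gives matrices $U_k$ and $\Lambda_k$ with $g(L)=U_kg(\Lambda_k)U_k^*$. We also set
\[
r=\frac{\norm{g(\bl)}_2^2}{\norm{g(\bl)}_\infty^2},\qquad\text{so that}\quad 1\le r\le k .
\]

\paragraph{Localization}
The kernel localized at vertex $i$ is $\T_ig=g(L)\bd_i$, where $\bd_i$ is the $i$-th coordinate vector. These vectors are the columns of $g(L)$, hence $\sum_i\norm{\T_ig}_2^2=\norm{g(\bl)}_2^2$.

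\paragraph{Further notation}
For a real symmetric matrix $A$, we write $\lmax(A)$ for its largest eigenvalue and $\norm{A}_{op}$ for its operator norm. A projection is a real symmetric matrix $Q$ with $Q^2=Q$. Finally, $\psi(t)=e^t-1-t$, which is nonnegative on $\Rbb$.

\section{Random sampling on graphs}\label{sec:sampling}

\subsection{Sampling scheme}

Following \cite{ppv}, draw vertices $\omega_1,\dots,\omega_M$ independently from the adapted distribution
\[
p_i=\frac{\norm{\T_ig}_2^2}{\norm{g(\bl)}_2^2}.
\]
Let $P=\diag(p)$, and define $\bM\in\Rbb^{M\times N}$ by $(\bM x)_j=x_{\omega_j}$. A vertex with $p_i=0$ is never drawn, and we set the corresponding entry of $P^{-1/2}$ to zero.

\subsection{Embedding theorems}

We begin with the main theorem, which controls all signals simultaneously.

\begin{theorem}[{\cite[Theorem 1]{ppv}}]\label{thm:main}
Let $g$ be a kernel of rank $k$ on $\mathcal G$, let $\delta>0$ and $0<\epsilon<1$, and suppose that
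\begin{equation}\label{eq:samples}
M\ge\frac{2}{\delta^2}\,\frac{\norm{g(\bl)}_2^2}{\norm{g(\bl)}_\infty^2}\left(1+\frac\delta3\right)\log\left(\frac{2k}{\epsilon}\right).
\end{equation}
Then, with probability at least $1-\epsilon$, every $x\in\Rbb^N$ satisfies
\begin{equation}\label{eq:embedding}
\left|\frac{\frac1M\norm{\bM P^{-1/2}g(L)x}_2^2-\norm{g(L)x}_2^2}{\norm{g(\bl)}_\infty^2}\right|
\le\delta\norm{U_k^*x}_2^2\le\delta\norm{x}_2^2 .
\end{equation}
\end{theorem}

Let us describe the proof. The error in \eqref{eq:embedding} is a quadratic form in $\sum_j(Q_j-B)$, where the $Q_j$ are independent projections with mean $B$. For one such projection $Q$ and a fixed symmetric $H$, we show that
\begin{equation}\label{eq:tangents}
\E\tr e^{H+tQ}\;\le\;\tr e^H+(e^t-1)\tr(Be^H)\;\le\;\tr e^{H+(e^t-1)B}.
\end{equation}
On the left, a concave function lies below its tangent. On the right, a convex function lies above its tangent. Both facts are read from one second derivative. Applying \eqref{eq:tangents} once per sample removes all the randomness and leaves a scalar estimate.

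\paragraph{Origin of the ingredients.}
The use of Markov's inequality on the trace exponential is due to \cite{aw}. Replacing the summands one at a time by deterministic matrices in the exponent comes from \cite{oliveira,tropp}, and the inequality between the two ends of \eqref{eq:tangents} is a known consequence of Lieb's theorem \cite{tropp}. The second derivative bound in Lemma~\ref{lem:derivative} is classical in statistical mechanics \cite{dls} and in optimization \cite{nesterov}, \cite[Appendix C.1]{carmon}, and a close relative of it drives \cite{mackey}. The right half of \eqref{eq:tangents} is Klein's inequality. Since $e^{tQ}=I+(e^t-1)Q$, the left half is the Golden--Thompson inequality for a projection. What we add is the observation that this special case follows at once from the second derivative bound and, with Klein's inequality, gives the whole theorem. All of these facts are proved below.

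\medskip
The one-sided form of the estimate gives a guarantee at each node.

\begin{theorem}[{\cite[Theorem 2]{ppv}}]\label{thm:node}
Let $\delta>0$ and $0<\epsilon<1$. Fix a vertex $i$ with $\T_ig\ne0$, and set
\[
a=\frac{\norm{g(\bl)}_2^2\norm{g(\bl)}_\infty^2\norm{U_k^*\bd_i}_2^4}{\norm{\T_ig}_2^4}.
\]
If $M\ge\frac{2a}{\delta^2}(1+\frac\delta3)\log(\frac k\epsilon)$, then with probability at least $1-\epsilon$,
\[
\tfrac1M\norm{\bM P^{-1/2}\T_ig}_2^2\ge(1-\delta)\norm{\T_ig}_2^2 .
\]
\end{theorem}

For a heat kernel we have $k=N$, even when $r$ is small. The rank can be removed with the hyperbolic cosine argument of Martinez-Taboada and Ramdas \cite{mtr}, which refines work of Minsker \cite{minsker}. The next statement also follows from their inequalities, which rely on Lieb's theorem.

\begin{theorem}\label{thm:rankfree}
Theorem~\ref{thm:main} remains true with $\log(2r/\epsilon)$ in place of $\log(2k/\epsilon)$.
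\end{theorem}

Finally, one more differentiation handles summands that are not projections and recovers the following known inequality \cite{tropp}.

\begin{theorem}\label{thm:bernstein}
Let $X_1,\dots,X_M$ be independent real symmetric $d\times d$ random matrices with $\E X_j=0$ and $\norm{X_j}_{op}\le1$. If $\mu,\delta>0$ and $\|\sum_j\E X_j^2\|_{op}\le\mu$, then
\[
\Prob{\lmax\Big(\sum_jX_j\Big)\ge\mu\delta}\le d\exp\left(-\frac{\mu\delta^2}{2(1+\delta/3)}\right).
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Adapted sampling turns each sampled vertex into a projection, and this reduces the embedding theorem of \cite{ppv} to the scalar inequalities $f''\le f'$ and $f''\ge0$, with no loss in the constants. For general summands our argument uses a bound on the norm, whereas \cite[Theorem 6.1]{tropp} only bounds the largest eigenvalue. We do not know whether that version has an equally direct proof. It is not needed for sampling on graphs.

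\appendix

\section{Proofs}\label{sec:proofs}

\paragraph{Two lemmas.}
The first lemma is the only computation in which the order of matrix factors matters.

\begin{lemma}\label{lem:derivative}
For real symmetric matrices $H$ and $A$, the function $f_A(t)=\tr e^{H+tA}$ satisfies
\[
f_A'(t)=\tr\big(Ae^{H+tA}\big)\qquad\text{and}\qquad 0\le f_A''(t)\le\tr\big(A^2e^{H+tA}\big).
\]
\end{lemma}

\begin{proof}
Put $Z=H+tA$. The derivative of $e^{s(Z+hA)}e^{(1-s)Z}$ in $s$ is $h\,e^{s(Z+hA)}Ae^{(1-s)Z}$. Integrating over $[0,1]$, dividing by $h$ and letting $h\to0$ gives Duhamel's formula
\[
\frac{d}{dt}e^{Z}=\int_0^1e^{sZ}Ae^{(1-s)Z}\,ds .
\]
Its trace is the formula for $f_A'$. Differentiate again and evaluate the trace in an orthonormal eigenbasis of $Z$, with eigenvalues $z_m$:
\[
f_A''(t)=\int_0^1\tr\big(Ae^{sZ}Ae^{(1-s)Z}\big)\,ds=\sum_{m,n}A_{mn}^2\int_0^1e^{sz_n+(1-s)z_m}\,ds .
\]
Each integral on the right is positive, and is at most $(e^{z_m}+e^{z_n})/2$ by convexity of the scalar exponential. Since $A$ is symmetric, the sum is at most $\sum_{m,n}A_{mn}^2e^{z_m}=\tr(A^2e^Z)$.
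\end{proof}

The second lemma compares the two tangent lines.

\begin{lemma}\label{lem:tangents}
Let $H$ be a fixed real symmetric matrix and $Q$ a random projection with mean $B$. Then for every $t\in\Rbb$,
\[
\E\tr e^{H+tQ}\le\tr e^{H+(e^t-1)B}.
\]
\end{lemma}

\begin{proof}
As $Q^2=Q$, Lemma~\ref{lem:derivative} gives $f_Q''\le f_Q'$. The function $u\mapsto f_Q(\log u)$ has second derivative $(f_Q''-f_Q')(\log u)/u^2\le0$ on $(0,\infty)$, so it lies below its tangent at $u=1$. At $u=e^t$ this reads
\[
f_Q(t)\le\tr e^H+(e^t-1)\tr(Qe^H).
\]
The expectation of the right side is $f_B(0)+(e^t-1)f_B'(0)$. This is at most $f_B(e^t-1)$, because $f_B''\ge0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $v_i=g(\Lambda_k)U_k^*\bd_i\in\Rbb^k$. Then $\norm{v_i}_2=\norm{\T_ig}_2$ and $\sum_iv_iv_i^*=g(\Lambda_k)^2$. Define independent projections $Q_j$ and their common mean $B$ by
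\[
Q_j=\frac{v_{\omega_j}v_{\omega_j}^*}{\|v_{\omega_j}\|_2^2}
=\frac{v_{\omega_j}v_{\omega_j}^*}{p_{\omega_j}\norm{g(\bl)}_2^2},
\qquad
B=\E Q_j=\frac{g(\Lambda_k)^2}{\norm{g(\bl)}_2^2}.
\]
Set $Y=\sum_{j=1}^M(Q_j-B)$ and $\mu=M/r$. The matrix $MB$ is diagonal with entries in $[0,\mu]$. For $\alpha=U_k^*x$, the $i$-th entry of $g(L)x$ is $v_i^*\alpha$, and therefore
\begin{equation}\label{eq:form}
\frac{\frac1M\norm{\bM P^{-1/2}g(L)x}_2^2-\norm{g(L)x}_2^2}{\norm{g(\bl)}_\infty^2}=\frac{\alpha^*Y\alpha}{\mu}.
\end{equation}
Since $\norm{\alpha}_2\le\norm{x}_2$, it suffices to show that $\norm{Y}_{op}\le\mu\delta$ with probability at least $1-\epsilon$.

In $\E\tr e^{tY}$, replace $tQ_M,\dots,tQ_1$ one after another by $(e^t-1)B$. By Lemma~\ref{lem:tangents}, applied conditionally on the remaining samples, no replacement decreases the expectation. Hence for all $t\in\Rbb$,
\begin{equation}\label{eq:mgf}
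\E\tr e^{tY}\le\tr e^{\psi(t)MB}\le k\,e^{\mu\psi(t)} .
\end{equation}
Take $\theta=\delta/(1+\delta/3)\in(0,3)$. As $n!\ge2\cdot3^{n-2}$ for $n\ge2$,
\begin{equation}\label{eq:scalar}
\psi(\pm\theta)\le\sum_{n\ge2}\frac{\theta^n}{n!}\le\frac{\theta^2}{2(1-\theta/3)}=\frac{\theta\delta}{2}.
\end{equation}
If $\lmax(\pm Y)\ge\mu\delta$, then $\tr e^{\pm\theta Y}\ge e^{\mu\theta\delta}$. For each sign, Markov's inequality thus gives
\begin{equation}\label{eq:tail}
\Prob{\lmax(\pm Y)\ge\mu\delta}\le k\,e^{-\mu\theta\delta/2}=k\exp\left(-\frac{M\delta^2}{2r(1+\delta/3)}\right).
\end{equation}
Under \eqref{eq:samples} this is at most $\epsilon/2$. Adding the two probabilities completes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:node}}

\begin{proof}
We rescale $\delta$ as in \cite{ppv}. Let $\kappa=\norm{g(\bl)}_\infty^2\norm{U_k^*\bd_i}_2^2/\norm{\T_ig}_2^2$, so that $\kappa\ge1$ and $a=r\kappa^2$. The bound \eqref{eq:tail} holds for every $M$ and $\delta$. Used with $\delta/\kappa$, it shows that $\lmax(-Y)\le\mu\delta/\kappa$ with probability at least $1-\epsilon$. On this event, \eqref{eq:form} with $x=\bd_i$ gives
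\[
\tfrac1M\norm{\bM P^{-1/2}\T_ig}_2^2-\norm{\T_ig}_2^2
\ge-\frac\delta\kappa\norm{g(\bl)}_\infty^2\norm{U_k^*\bd_i}_2^2=-\delta\norm{\T_ig}_2^2 .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rankfree}}

\begin{proof}
Keep $Y$, $\mu$ and $\theta$ as above, and put $c=\mu\theta\delta/2$. The diagonal entries $b_m$ of $rB$ lie in $[0,1]$ and sum to $r$. The first inequality of \eqref{eq:mgf} at $t=\pm\theta$, then \eqref{eq:scalar} and the convexity of the exponential, give
\[
\E\tr\big(\cosh(\theta Y)-I\big)\le\sum_m(e^{cb_m}-1)\le\sum_mb_m(e^c-1)=r(e^c-1).
\]
Since $r\ge1$ and $\cosh\ge1$, we also have
\[
\tfrac12e^{\theta\norm{Y}_{op}}\le\cosh\big(\theta\norm{Y}_{op}\big)\le r+\tr\big(\cosh(\theta Y)-I\big).
\]
Thus $\E e^{\theta\norm{Y}_{op}}\le2re^c$, and Markov's inequality yields $\mathbb P[\norm{Y}_{op}\ge\mu\delta]\le2re^{-c}\le\epsilon$. We conclude with \eqref{eq:form}.
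\end{proof}

\paragraph{Proof of Theorem~\ref{thm:bernstein}}

\begin{proof}
Fix real symmetric $H$ and $X$ with $\norm{X}_{op}\le1$, and let $Z=H+tX$. The computation in Lemma~\ref{lem:derivative} shows that $\langle A,C\rangle=\int_0^1\tr(Ae^{sZ}Ce^{(1-s)Z})\,ds$ is an inner product on real symmetric matrices, with $\langle A,A\rangle\le\tr(A^2e^Z)$. As $X^2-X^4$ is positive semidefinite, $w(t)=\tr(X^2e^Z)$ satisfies
\[
w'=\langle X^2,X\rangle\le\tfrac12\langle X^2,X^2\rangle+\tfrac12\langle X,X\rangle\le\tfrac12\tr\big((X^4+X^2)e^Z\big)\le w .
\]
Hence $f_X''(t)\le w(t)\le e^tw(0)$ for $t\ge0$. Integrating twice up to $\theta=\delta/(1+\delta/3)$ gives
\[
f_X(\theta)\le\tr e^H+\theta\tr(Xe^H)+\psi(\theta)\tr(X^2e^H).
\]
Take $X=X_j$ and average. The term linear in $X_j$ vanishes, and the convexity of $f_{\E X_j^2}$ yields
\[
\E\tr e^{H+\theta X_j}\le\tr e^{H+\psi(\theta)\E X_j^2}.
\]
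Replacing the summands one at a time, we obtain $\E\tr e^{\theta\sum_jX_j}\le d\,e^{\mu\psi(\theta)}$. The claim follows from \eqref{eq:scalar} and Markov's inequality.
\end{proof}

\end{document}
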